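# Restless Bandits in One Dimension: What the Index Policy Loses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Of $n$ restless projects, which may all be different, exactly $m$ are to be operated at each instant of continuous time so as to maximise average reward. We compare Whittle's index policy with his Lagrangian upper bound at finite $n$.

Suppose that each project moves deterministically on an interval, that its index comes from a differentiable solution of the optimality equation (subject to continuity and growth conditions), and that tied projects may share effort. Then the index policy attains the bound, and so is exactly optimal.

Suppose instead that the projects are one-dimensional diffusions with uniformly diminishing returns and noise of order $\sigma$, the same in both phases. If every project has a work rate bounded away from 0 and 1 at the noiseless optimum, then the whole population loses at most $C\sigma^2$ per unit time, with $C$ independent of $n$ and $m$. For a fixed such population we evaluate the loss as $\sigma\to0$, and find a corrected index which is optimal to order $\sigma^2$. Without the condition on work rates, the loss still stays bounded as a population of fixed composition grows with $m/n\to\alpha\in(0,1)$.

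WHITTLE INDEX; EXACT OPTIMALITY; LAGRANGIAN RELAXATION; CONTROLLED DIFFUSIONS; HETEROGENEOUS POPULATIONS

## 1. Introduction

In a restless bandit problem one has $n$ projects, each of which changes state by one rule while active and by another while passive. Exactly $m$ must be active at any time. Gittins (1979) solved the discounted problem in which $m=1$ and passive projects are frozen. The general problem is intractable (Papadimitriou and Tsitsiklis (1999)).

Whittle (1988) proposed to impose the constraint only on average, and to price it by a subsidy for passivity. This gives an upper bound $R(m)$ on average reward, and an index for each project. The *index policy* operates the $m$ projects of greatest index. Its average reward and the optimal one satisfy

$$R_{\rm ind}(m)\le R_{\rm opt}(m)\le R(m). \tag{1}$$

We shall call $R(m)-R_{\rm ind}(m)$ the *loss*. It is a total over the population, whose reward is ordinarily of order $n$.

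Whittle doubted that the index policy could be exactly optimal for restless projects. He conjectured that its loss is $o(n)$, since the number of projects active under the relaxed solution fluctuates only by order $\sqrt n$, and he hoped for a proof from the Lagrangian structure. He then calculated formally the index of a one-dimensional deterministic project, and left diffusions for later study.

Weber and Weiss (1990) showed that the conjecture is false in general, but true for finite-state projects whose fluid limit has a globally attracting equilibrium. That hypothesis also underlies the extension to several types by Verloop (2016). Gast, Gaujal and Yan (2023) add a non-degeneracy condition, and obtain an exponentially small loss for identical finite-state projects. For finite-state projects which all differ, Zhang, Hong and Wang (2025) come within $O(\sqrt n)$ of the bound by another policy. Exact optimality is known in special models, such as identical positively correlated two-state channels (Ahmad and Liu (2009)). Niño-Mora (2023) surveys the field.

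We return to Whittle's one-dimensional projects, for which much more than his conjecture turns out to be true. We assume no attractor, and no two projects need be alike.

For deterministic projects on an interval, the three terms of (1) are *equal*, for every $n$ and $m$. We require that the index exist in a classical sense, and that effort may be shared at ties. The proof (Section 2) is a few lines of Lagrangian argument, and extends to other constraints on activity (Section 6).

With noise of size $\sigma$, that argument leaves an error of order $\sigma^2$ for each project. Our principal result, Proposition 5, shows that these errors do not accumulate. Under uniform conditions of diminishing returns, and with every project worked part of the time, the loss of the *entire population* is $O(\sigma^2)$, however large the population. Section 5 shows that this order cannot be improved, even if the comparison is with $R_{\rm opt}$.

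The closest earlier work on the deterministic problem is that of Le Ny, Feron and Dahleh (2011). They found the index for scalar Kalman–Bucy filters, and showed that open-loop switching approaches the relaxed bound. Stolyar (2005) proved asymptotic optimality of gradient scheduling. Its fluid limit can be read as the case of our problem in which each state is an exponential average of past effort. Dusonchet and Hongler (2003) calculated indices for particular diffusions. The gathering of indices at a common level, which we use in Section 4, is familiar from heavy-traffic theory (van Mieghem (1995)).

Our results concern average reward only. In the stochastic case the noise must be the same in both phases, and we do not treat jump processes.

## 2. The deterministic project

Let $u_i(t)\in[0,1]$ be the effort given to project $i$, fractional values representing rapid alternation of phases. We require $\sum u_i=m$, where $m$ is an integer and $0<m<n$.

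Let $\gamma_i(\nu)$ be the greatest long-run average reward (taken as an upper limit) which project $i$ can earn alone when it is also paid a subsidy $\nu(1-u_i)$. We suppose this finite and independent of the initial state. Whittle's bound is

$$R(m)=\inf_\nu\Big[\sum_i\gamma_i(\nu)-\nu(n-m)\Big]. \tag{2}$$

Since $0\le u_i\le1$,

$$\gamma_i(\nu)\ \text{is non-decreasing and}\ \gamma_i(\nu)-\nu\ \text{is non-increasing}. \tag{3}$$

We omit the label $i$ when discussing one project. Let its state obey

$$\dot x=ua_1(x)+(1-u)a_2(x),$$

with reward rate $ug_1(x)+(1-u)g_2(x)$. The $a_k$ are locally Lipschitz, the $g_k$ are continuous, and all paths remain for all time in a closed interval $I$. The optimality equation is

$$\gamma(\nu)=\max\,[\,g_1+a_1f_x,\ \nu+g_2+a_2f_x\,],$$

and the index $\nu(x)$ is the subsidy at which the two alternatives agree at $x$. If $p(x)$ denotes the value of $f_x$ at that state and subsidy, then

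$$g_1+a_1p=\nu(x)+g_2+a_2p=\gamma(\nu(x)). \tag{4}$$

*Definition.* The project has a *classical index* if there are continuous functions $\nu(x)$ and $p(x)$ satisfying (4) on $I$, and a primitive $\Psi$ of $p$ is bounded above.

The last condition is automatic if $I$ is compact. By a path of the index policy we mean one on which $u(t)$ maximises $\sum u_i\nu_i(x_i(t))$ for almost all $t$. Such paths exist by the usual theorem for upper semicontinuous, convex-valued differential inclusions.

**Proposition 1.** *Suppose that every project is deterministic on an interval and has a classical index. Then, for all $n$ and $m$, and on every path of the index policy,*

$$R_{\rm ind}(m)=R_{\rm opt}(m)=R(m).$$

*The reward earned by time $T$ is at least $TR(m)$ less a constant independent of $T$.*

*Proof.* By (4), whatever the effort,

$$ug_1+(1-u)g_2+\frac{d}{dt}\Psi(x)=\gamma(\nu(x))-\nu(x)(1-u). \tag{5}$$

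Write $\nu_i=\nu_i(x_i(t))$, and let $\Lambda$ be the $m$th largest of these numbers. The index policy has $u_i=1$ if $\nu_i>\Lambda$ and $u_i=0$ if $\nu_i<\Lambda$. Hence (3) gives

$$\gamma_i(\nu_i)-\nu_i(1-u_i)\ \ge\ \gamma_i(\Lambda)-\Lambda(1-u_i).$$

By (2), the sum of the right-hand sides is at least $R(m)$, whatever the value of $\Lambda$. Summing and integrating (5), we find that the reward earned by time $T$ is at least

$$TR(m)+\sum_i[\Psi_i(x_i(0))-\sup\Psi_i].$$

The assertion now follows from (1). ∎

The device is to value each project at its own momentary subsidy. The geometry enters only through the existence of $\Psi$, and some such condition is needed. Let two projects turn in step round a circle, at unit speed in either phase, with $g_1=\cos x$ and $g_2=0$. Then $R_{\rm opt}(1)=0$, while $R(1)=2/\pi$.

For projects which tire and recover the hypothesis is easily checked. Suppose that $a_1<a_2$, and put

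$$b=\frac{a_2}{a_2-a_1},\qquad h=bg_1+(1-b)g_2,\qquad \eta=\frac{h'}{b'}. \tag{6}$$

Thus $b(x)$ is the effort which holds the project at $x$, and $h(x)$ is the reward it then earns. The marginal return to effort, $\eta$, is the expression which Whittle obtained formally as his equation (18).

**Proposition 2.** *Let $I=[l,r]$, and let the $a_k,g_k$ be continuously differentiable, with $a_1<a_2$ and $a_1(l)=a_2(r)=0$. If $b'<0$ and $\eta$ is non-decreasing, then $\eta$ is a classical index.*

*Proof.* We have $u=b(x)-\dot x/(a_2-a_1)$. The subsidised reward rate therefore differs from $h+\nu(1-b)$ by the time derivative of a bounded function of $x$. Constant effort $b(y)$ drives the state to $y$, so

$$\gamma(\nu)=\max_y\,[h(y)+\nu(1-b(y))].$$

The bracket has derivative $b'(\eta-\nu)$, so $x$ is a maximiser when $\nu=\eta(x)$. Define $p$ by the first equality in (4). Averaging its two sides with weights $b$ and $1-b$ gives the second. ∎

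Whittle's deterministic Ehrenfest project has $a_1=-\mu x$, $a_2=\lambda(K-x)$, $g_1=cx$ and $g_2=0$ on $[0,K]$. It satisfies these conditions. His index $c(\mu x^2-\lambda(K-x)^2)/(\mu K)$ is therefore exactly optimal for any finite labour force, each member having his or her own positive $c,K,\lambda,\mu$.

The same holds for the tracking of submarines in scalar Brownian motion. The error variance obeys $\dot x=q-ucx^2$ on $[\sqrt{q/c},\infty)$, and the reward is $-x$. The proof of Proposition 2 applies because $1/x$ is bounded. It gives $\nu(x)=cx^3/(2q)$ and $p(x)=-x/(2q)$, so $\Psi$ is bounded above.

## 3. The diffusion project

We now take a project on the real line, with

$$dX=(b(X)-u)\,dt+\sigma s(X)\,dW \tag{7}$$

and reward rate $h(X)$. Here $0<\sigma\le1$, and we write $v=\sigma^2s^2$.

The form (7) is a normalisation. If the phases have drifts $a_1<a_2$ and the same noise, one measures the state on a scale which makes $a_2-a_1=1$. Smooth rewards $g_1,g_2$ of polynomial growth can then be replaced by

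$$h=g_2+b(g_1-g_2)+\tfrac12v(g_1-g_2)'.$$

The difference is the drift of a primitive of $g_1-g_2$, and affects neither average reward nor index.

Throughout Sections 3–5 we suppose that $b$, $h$, $s$ and $\eta=h'/b'$ are continuously differentiable, and that for some $L\ge2$

$$-b',\ \eta',\ s\in[L^{-1},L],\qquad |s'|\le L. \tag{8}$$

The conditions on $b$ and $\eta$ are uniform versions of those in Proposition 2, and are what we mean by *diminishing returns*. They hold, for example, for an Ornstein–Uhlenbeck project with strictly concave quadratic reward. Under any policy, (8) keeps every moment of $X(t)$ bounded in time. From now on $c$ and $C$ denote positive constants depending only on $L$, unless otherwise stated.

For a threshold $\theta$ put

$$e_\theta(x)=\exp\int_\theta^x\frac{2(b(y)-1_{\{y>\theta\}})}{v(y)}\,dy,\qquad \rho_\theta=\frac{2e_\theta}{v}.$$

Then $\rho_\theta$ is proportional to the equilibrium density when the project is active exactly above $\theta$. Let $\tau^+(\theta)$ and $\tau^-(\theta)$ be its integrals above and below $\theta$, and let $\tau=\tau^++\tau^-$. Write $E_\theta^+$ and $E_\theta^-$ for equilibrium expectation conditional on $X>\theta$ and $X<\theta$ respectively. Define

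$$\nu(\theta)=\frac{E_\theta^+h-E_\theta^-h}{E_\theta^+b-E_\theta^-b}. \tag{9}$$

The optimality equation is

$$\gamma=\max_u\,[h+\nu(1-u)+(b-u)f'+\tfrac12vf''].$$

In terms of the advantage of activity, $S=-f'-\nu$, it reads

$$\tfrac12vS'+bS-\max(S,0)=\phi-\gamma,\qquad \phi=h+\nu(1-b). \tag{10}$$

**Proposition 3.** *Assume (8), and let the subsidy be $\nu(\theta)$. Then (10) has exactly one solution $(\gamma,S)$ with $S$ of polynomial growth, and $S(x)$ has the sign of $x-\theta$.*

*Proof.* By (9), $E_\theta^+\phi=E_\theta^-\phi$. Call this value $\gamma$, and put

$$H(x)=\int_{-\infty}^x(\phi-\gamma)\rho_\theta,\qquad S=H/e_\theta.$$

The function $H$ vanishes at $-\infty$, $\theta$ and $\infty$. Since $\phi'=b'(\eta-\nu)$, the signs of $\phi-\gamma$ are successively $-,+,-$. Thus $H$ is negative below $\theta$ and positive above it. Equation (10) is then the identity $(e_\theta S)'=(\phi-\gamma)\rho_\theta$. The growth of this $S$ is bounded in Proposition 4.

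The difference $\Delta$ of two solutions satisfies $\frac12v\Delta'+(b-\tilde u)\Delta=\text{constant}$, with $0\le\tilde u(x)\le1$. The integrating factor has Gaussian decay at both ends. Integration over the line shows that the constant is zero, and then that $\Delta=0$. ∎

By Itô's formula for $f$, any policy earns a subsidised average reward equal to $\gamma$ less the time average of

$$E\big[\,|S(X)|\;|u-1_{\{X>\theta\}}|\,\big]. \tag{11}$$

So $\gamma$ is indeed the optimal subsidised reward.

**Proposition 4.** *Assume (8), and write $\tau=\tau(\theta)$.*

(i) *The function (9) has a continuous derivative, with $c\le\nu'\le C$. The project is therefore indexable, and (9) is its index.*

(ii) *$E_\theta^\pm(X-\theta)^2\le C\sigma^4\tau^2$ and $|\nu(\theta)-\eta(\theta)|\le C\sigma^2\tau$.*

(iii) *At subsidy $\nu(\theta)$ we have $|S(x)|\le C\tau\,|x-\theta|\,(\sigma^2\tau+|x-\theta|)$.*

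(iv) *If $0<b(\theta)<1$ then $\tau\le1/[b(\theta)(1-b(\theta))]$. In any case $\tau$ is bounded in terms of $L$, an upper bound on $|b(\theta)|$ and a positive lower bound on $\sigma$.*

The proof is a calculation, which we give in the Appendix.

## 4. Populations of diffusion projects

Take $n$ projects with independent noises, all satisfying (8) with the same $L$ and $\sigma$. Ties of index are broken by project label. There are unique numbers $\eta^*,x_i^*,u_i^*$ such that

$$\eta_i(x_i^*)=\eta^*,\qquad u_i^*=b_i(x_i^*),\qquad \sum_iu_i^*=m.$$

When the $u_i^*$ lie in $[0,1]$, they are the optimal work rates in the absence of noise.

**Proposition 5.** *Let every project satisfy (7) and (8).*

(a) *If $L^{-1}\le u_i^*\le1-L^{-1}$ for all $i$, then*

$$R(m)-R_{\rm ind}(m)\le C\sigma^2,$$

*where $C$ depends only on $L$.*

(b) *If merely $|u_i^*|\le L$ for all $i$, and $L^{-1}\le m/n\le1-L^{-1}$, then the loss is bounded by a constant depending only on $L$ and $\sigma$.*

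For a population drawn from finitely many types, $\eta^*$ and the $u_i^*$ stay bounded as $n$ grows. Part (b) therefore proves Whittle's conjecture for these projects whenever $m/n\to\alpha\in(0,1)$, with $O(1)$ in place of $o(n)$.

The plan is to compare the index policy with the policy for one fixed subsidy. In case (a) the two disagree on $O(\sqrt n/\sigma)$ projects. Those projects lie within $O(\sigma/\sqrt n)$ of their thresholds, where by Proposition 4(iii) the choice of phase matters very little.

Replacing each $h_i$ by $h_i-\eta^*b_i$ lowers every index by $\eta^*$ and every term of (1) by $m\eta^*$. We may therefore take $\eta^*=0$. We write $\|\cdot\|$ for the $L^4$ norm, and put

$$D(Z)=\|Z-EZ\|,\qquad d=\sigma/\sqrt n.$$

In case (b) we allow $c$ and $C$ to depend on $\sigma$ as well.

The first step combines two known principles. Order preservation together with a conservation law gives contraction in $\ell^1$ (Crandall and Tartar (1980)), and contraction gives concentration (see Ollivier (2009)). For the stochastic calculus we refer to Revuz and Yor (1999).

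**Proposition 6.** *Under (8) the index policy has a unique equilibrium law, which has finite moments and is approached from every initial state. In equilibrium:*

(i) *if $|F(x)-F(y)|\le\sum|x_i-y_i|$ for all $x,y$, then $D(F(X))\le C\sigma\sqrt n$;*

(ii) *$X_i$ has a density $\pi_i$ satisfying $(v_i\pi_i)'=2(b_i-\bar u_i)\pi_i$, where $\bar u_i(x)=E(u_i\mid X_i=x)$.*

*Proof.* Let $u(x)$ be the allocation in state $x$. We claim that

$$\sum_{i:\,x_i>y_i}(u_i(x)-u_i(y))\ge0. \tag{12}$$

This is clear unless some $i$ with $x_i>y_i$ is active at $y$ and passive at $x$. In that event, take any $j$ with $x_j\le y_j$ which is active at $x$. It outranks $i$ at $x$, hence also at $y$, and so is active at $y$. The sum complementary to (12) is thus non-positive. The two sums add to zero, which proves the claim.

A weak solution of the controlled equations exists by Girsanov's theorem. Let $X,X'$ be two solutions with the same noise, started at $x,x'$. As $s_i$ is Lipschitz, $X_i-X_i'$ has no local time at zero. Tanaka's formula, with (12) and its mirror image, gives

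$$E\sum_i|X_i(t)-X_i'(t)|\le e^{-t/L}\sum_i|x_i-x_i'|.$$

This yields pathwise uniqueness, hence a strong Markov solution, and contraction to a unique equilibrium. Its moments are finite by (8).

For (i), let $P_t$ be the transition semigroup. Then $P_tF$ has $\ell^1$ Lipschitz constant at most $e^{-t/L}$. Observe the martingale $P_{T-t}F(X(t))$ at steps of length $\delta$. Over a step ending at $t$, the increment of $X_i$ is $\sigma s_i(X_i(t-\delta))$ times that of $W_i$, up to an error $O(\delta)$ in $L^4$. The Gaussian concentration inequality therefore bounds the norm of the martingale increment by

$$Ce^{-(T-t)/L}\sigma\sqrt{n\delta}+O(\delta),$$

where the last term may depend on the population. By the inequalities of Burkholder and Minkowski, the squared norm of the sum of the increments is at most $C$ times the sum of their squared norms. Letting $\delta\to0$ gives

$$\|F(X(T))-P_TF(X(0))\|\le C\sigma\sqrt n.$$

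Now let $T\to\infty$.

For (ii), apply stationarity to a primitive of a smooth function $\psi$ of compact support. This gives $E[\frac12v_i\psi'+(b_i-\bar u_i)\psi](X_i)=0$, which is the stated equation in the sense of distributions. A measure whose derivative is a locally finite measure has a density. ∎

All expectations in the rest of this section are in equilibrium. We write $\nu_i$ for $\nu_i(X_i)$, and $\Lambda$ for the $m$th largest index. We next show that the indices gather.

**Proposition 7.** *In either case of Proposition 5,*

$$\|\Lambda\|+\Big\|\frac1n\sum_i|\nu_i|\Big\|\le C(\sigma^2+d). \tag{13}$$

*In case (a), moreover, $E\sum|\nu_i-\Lambda|\le Cn\sigma^2$.*

*Proof.* Consider case (a). Put $y_i=\nu_i-\nu_i(x_i^*)$, and note that $|\nu_i(x_i^*)|\le C\sigma^2$ by Proposition 4. Stationarity, applied to a primitive of $y_i$, gives

$$E\,y_i(u_i-b_i(X_i))=\tfrac12E\,v_i\nu_i'\le C\sigma^2.$$

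Also $y_i(u_i^*-b_i(X_i))\ge0$. Hence $B=\sum\nu_i(u_i-u_i^*)$ has $EB\le Cn\sigma^2$. On the other hand,

$$B=\sum_i(\nu_i-\Lambda)(u_i-u_i^*)\ge L^{-1}\sum_i|\nu_i-\Lambda|.$$

This proves the last assertion. Now $B$ is the sum of the $m$ largest indices less $\sum u_i^*\nu_i$, and so has $\ell^1$ Lipschitz constant at most $C$. Proposition 6 gives

$$\Big\|\sum_i|\nu_i-\Lambda|\Big\|\le Cn(\sigma^2+d).$$

The quantity

$$Q=\sum_i(u_i^*-b_i(X_i))$$

is minus the drift of $\sum X_i$. It has mean zero, and so $\|Q\|\le Cnd$. Its $i$th term is $y_i$ times a factor in $[c,C]$. Therefore

$$cn|\Lambda|\le|Q|+C\sum_i|\nu_i-\Lambda|+Cn\sigma^2,$$

and (13) follows.

In case (b) we need only bound the left side of (13) by a constant. The restoring drift gives $\|X_i-x_i^*\|\le C$, and so $\|\nu_i\|\le C$ by Proposition 4. Finally $\min(m,n-m)|\Lambda|\le\sum|\nu_i|$. ∎

Let $N(\nu)$ be the number of indices exceeding $\nu$. By Proposition 6(ii) we can choose $\nu^\circ$ with $EN(\nu^\circ)=m$. Define $\theta_i$ by $\nu_i(\theta_i)=\nu^\circ$, and put $u_i^\circ=1_{\{X_i>\theta_i\}}$. One of the two active sets, under $u$ and under $u^\circ$, always contains the other. Thus

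$$\sum_i|u_i-u_i^\circ|=|N(\nu^\circ)-m|. \tag{14}$$

A count is not a Lipschitz function, so Proposition 6 does not bound (14) directly. We overcome this by letting the noise smooth the count over a short time.

**Proposition 8.** *Under (8),*

$$\Gamma:=\sup_{z\in[-\infty,\infty]^n}D\Big(\sum_i1_{\{X_i>z_i\}}\Big)\le\frac{C\sqrt n}{\sigma}.$$

*Proof.* Plainly $\Gamma$ is finite. An increasing function of total variation at most $V$ is, almost everywhere and up to a constant, of the form $V\int_0^1 1_{\{x>z(w)\}}dw$. So, by Minkowski's inequality, functions $\psi_i$ of total variation at most $V$ satisfy

$$D\Big(\sum_i\psi_i(X_i)\Big)\le2V\Gamma. \tag{15}$$

Fix $z$, omitting those $i$ for which $z_i$ is infinite. Let $t_0=\epsilon^2\sigma^2$, where $\epsilon\le1$ will be chosen below. For $0<r\le t_0$ define

$$\chi_i(r,x)=\Phi\Big(\frac{x-z_i(r)}{\sqrt{V_i(r)}}\Big),$$

where $\Phi$ is the standard normal distribution function, and

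$$\frac{dz_i(r)}{dr}=-b_i(z_i(r)),\qquad z_i(0)=z_i,\qquad V_i(r)=\int_0^rv_i(z_i(w))\,dw.$$

Apply Itô's formula to $\chi_i(t_0-t,X_i(t))$. With primes denoting $x$-derivatives, we obtain

$$1_{\{X_i(t_0)>z_i\}}=\chi_i(t_0,X_i(0))+\int_0^{t_0}\big[\psi_i-(u_i-u_i^\circ)\chi_i'\big]dt+M_i(t_0). \tag{16}$$

Here $dM_i=\sigma s_i\chi_i'\,dW_i$, the integrands are evaluated at $(t_0-t,X_i(t))$, and

$$\psi_i(r,x)=\tfrac12[v_i(x)-v_i(z_i(r))]\chi_i''+[b_i(x)-b_i(z_i(r))-1_{\{x>\theta_i\}}]\chi_i'.$$

We have $c\sigma^2r\le V_i(r)\le C\sigma^2r$, and the derivatives of $b_i$ and $v_i$ are bounded by $C$. By scaling, the suprema and total variations of $\chi_i'(r,\cdot)$ and $\psi_i(r,\cdot)$ are therefore at most $C/(\sigma\sqrt r)$. The integral of this bound over $(0,t_0)$ is at most $C\epsilon$.

Sum (16) over $i$, and estimate $D$ for each part.

The initial terms have Lipschitz constant at most $C/(\epsilon\sigma^2)$. By Proposition 6 they contribute at most $C\sqrt n/(\epsilon\sigma)$.

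The terms in $\psi_i$ contribute at most $C\epsilon\Gamma$, by (15). So do the terms in $u_i-u_i^\circ$, by (14), because the choice of $\nu^\circ$ makes $\|N(\nu^\circ)-m\|\le\Gamma$.

Itô's formula at intermediate times shows that $|M_i(t)|\le C$. The $M_i$ are orthogonal, so the Burkholder–Davis–Gundy inequalities give

$$\Big\|\sum_iM_i(t_0)\Big\|^2\le C\sum_i\big(E\langle M_i\rangle_{t_0}^2\big)^{1/2}\le Cn.$$

Taking the supremum over $z$, we find

$$\Gamma\le\frac{C\sqrt n}{\epsilon\sigma}+C\epsilon\Gamma+C\sqrt n.$$

It remains to choose $\epsilon$ so that $C\epsilon\le\frac12$. ∎

*Proof of Proposition 5.* Both $m$ and $n-m$ are at least $n/L$. Since $EN(\nu^\circ)=m$, Markov's inequality and (13) give $|\nu^\circ|\le C(\sigma^2+d)$. Hence $|\theta_i-x_i^*|\le C\sigma$.

It follows from Proposition 4(iv) that $\tau_i(\theta_i)\le C$. We use its first assertion in case (a) when $\sigma$ is below a suitable constant, and its second otherwise.

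Put $Y=|\Lambda-\nu^\circ|$, so that $\|Y\|\le C(\sigma^2+d)$. We claim the sharper bound

$$EY^2\le Cd^2. \tag{17}$$

This needs proof only when $d\le\sigma^2$. In that case (13) gives $n^{-1}\sum E|X_i-\theta_i|\le C\sigma^2$. So, for a sufficiently large constant $C_1$, the probabilities $P(|X_i-\theta_i|\le C_1\sigma^2)$ have average at least $\frac12$. We take $C_1$ large enough that these intervals also contain every state whose index is within $\sigma^2$ of $\nu^\circ$.

By Proposition 6(ii), $\pi_i$ varies by at most a constant factor on the $i$th interval. The minima of the $\pi_i$ on their intervals therefore sum to at least $cn/\sigma^2$. Consequently

$$|EN(\nu^\circ\pm y)-m|\ge cny/\sigma^2\qquad(0<y\le\sigma^2).$$

If $Y>y$, then either $N(\nu^\circ+y)\ge m$ or $N(\nu^\circ-y)<m$. Proposition 8 gives

$$P(Y>y)\le C\Big(\frac{\Gamma\sigma^2}{ny}\Big)^4\le C\Big(\frac dy\Big)^4\qquad(0<y\le\sigma^2).$$

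Thus

$$EY^2\le\int_0^{\sigma^2}2yP(Y>y)\,dy+\|Y\|^2P(Y>\sigma^2)^{1/2}\le Cd^2,$$

which is (17).

Let $S_i$ be the advantage of activity at subsidy $\nu^\circ$. By (2) and (11),

$$R(m)-R_{\rm ind}(m)\le E\sum_i|S_i(X_i)|\,|u_i-u_i^\circ|.$$

If $u_i\ne u_i^\circ$, then $\nu_i$ lies between $\nu^\circ$ and $\Lambda$. Proposition 4 then gives $|S_i(X_i)|\le CY(\sigma^2+Y)$. The number of such projects is (14), which is at most $n$ and has norm at most $\Gamma$. The loss is therefore at most

$$C\big[\sigma^2\Gamma(EY^2)^{1/2}+nEY^2\big]\le C\Big[\sigma^2\cdot\frac{\sqrt n}{\sigma}\cdot\frac{\sigma}{\sqrt n}+\sigma^2\Big]\le C\sigma^2.\qquad ∎$$

## 5. The loss when the noise is small

We now fix the population and let $\sigma\to0$; constants may depend on the population. Put

$$k_i=-b_i'(x_i^*),\qquad q_i=k_i\eta_i'(x_i^*),\qquad A_j=\sum_i\frac{k_i^{\,j}}{q_i},\qquad \bar s^2=\sum_is_i(x_i^*)^2.$$

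Thus $k_i$ is the rate at which project $i$ relaxes towards its working point under constant effort.

**Proposition 9.** *Fix a population satisfying (8), with $0<u_i^*<1$ for all $i$. As $\sigma\to0$,*

$$R(m)-R_{\rm ind}(m)=\frac{\sigma^2\bar s^2}{4A_1}+o(\sigma^2), \tag{18}$$

$$R(m)-R_{\rm opt}(m)=\frac{\sigma^2\bar s^2}{2(A_1+\sqrt{A_0A_2})}+o(\sigma^2). \tag{19}$$

*The policy which ranks projects by $q_i(x_i-x_i^*)/(k_i+\kappa)$, where $\kappa=\sqrt{A_2/A_0}$, is optimal to within $o(\sigma^2)$.*

*Proof.* Again take $\eta^*=0$. Put

$$z_i=X_i-x_i^*,\qquad Z=\sum z_i,\qquad R_0=\sum h_i(x_i^*),\qquad \ell=R_0-\sum h_i(X_i).$$

Then $c|z|^2\le\ell\le C|z|^2$, and $\ell\sim\frac12\sum q_iz_i^2$ as $z\to0$.

We first evaluate the bound. Taking $\nu=0$ in (2) gives $R(m)\le R_0$. Under a threshold rule the mean effort is $Eb_i(X_i)$. By Proposition 4(ii) and continuity, some threshold within $C\sigma^2$ of $x_i^*$ gives mean effort exactly $u_i^*$, and reward at least $h_i(x_i^*)-C\sigma^4$. Using these rules to bound each $\gamma_i(\nu)$ below, we find $R(m)=R_0+O(\sigma^4)$.

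Consider next either the index policy, or the policy which ranks by $z_i/w_i$ for fixed $w_i>0$. Propositions 6 and 7 hold for both. Their proofs use only that the priorities have continuous slopes between positive constants and are $O(\sigma^2)$ at $x_i^*$. By Proposition 4(ii), the index itself is $z_i/w_i+o(|z_i|)+O(\sigma^2)$ near $x_i^*$, with $w_i=k_i/q_i$.

Proposition 7 now shows that $z_i/\sigma$ and $\Lambda/\sigma$ are bounded in $L^4$, and that $(z_i-w_i\Lambda)/\sigma\to0$ in probability. The convergence therefore holds in $L^2$. Stationarity of $Z^2$ gives $2E(ZQ)=\sigma^2\sum Es_i(X_i)^2$, whence

$$2\Big(\sum w_i\Big)\Big(\sum k_iw_i\Big)E\Lambda^2=\sigma^2\bar s^2+o(\sigma^2)$$

and

$$E\ell=\frac{\sigma^2\bar s^2\sum q_iw_i^2}{4(\sum w_i)(\sum k_iw_i)}+o(\sigma^2).$$

The choice $w_i=k_i/q_i$ gives (18). The choice $w_i=(k_i+\kappa)/q_i$ gives the right side of (19).

It remains to show that no policy does better. For vectors $\alpha,\beta$, the quadratic form $(\alpha\cdot\xi)(\beta\cdot\xi)$ has greatest eigenvalue $\frac12(\alpha\cdot\beta+|\alpha||\beta|)$. Taking $\xi_i=\sqrt{q_i}\,z_i$, we get

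$$\Big(\sum z_i\Big)\Big(\sum k_iz_i\Big)\le G\cdot\tfrac12\sum q_iz_i^2,\qquad G=A_1+\sqrt{A_0A_2}.$$

Fix $G'>G$. Then $ZQ\le G'\ell$ in a neighbourhood of $z=0$. Outside it we use $|Q|\le C|z|$ and $\ell\ge c|z|^2$. For a sufficiently small $r>0$ it follows that, everywhere,

$$r\tanh(Z/r)\,Q\le G'\ell.$$

Under every policy $Z$ has drift $-Q$. Apply Itô's formula to a primitive of $r\tanh(Z/r)$. Any limit point $\bar\ell$ of the time averages of $E\ell$ then satisfies

$$G'\bar\ell\ge\tfrac12\sigma^2\big(\bar s^2-C_r\sqrt{\bar\ell}\,\big),$$

because $\operatorname{sech}^2(Z/r)\sum s_i(X_i)^2\ge\bar s^2-C_r|z|$. Hence $\bar\ell\ge(1-o(1))\sigma^2\bar s^2/(2G')$, uniformly over policies. Let $G'$ decrease to $G$. ∎

By Cauchy's inequality, the coefficients in (18) and (19) agree exactly when all the $k_i$ are equal. Otherwise the index policy falls short of the true optimum by order $\sigma^2$. Neither coefficient changes when the population and $m$ are replicated. Proposition 5(a) thus cannot be improved by a factor tending to zero with either $\sigma$ or $1/n$.

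To first order, the corrected rule multiplies the excess of the index over $\eta^*$ by $k_i/(k_i+\kappa)$. The index of a slowly relaxing project is damped most.

## 6. Other constraints on activity

Whittle closed his paper by suggesting that the multiplier method should supply indices under other restrictions on selection. For the projects of Section 2 this is exactly right, and the same index serves for every restriction.

Let the effort vector be confined to a non-empty compact convex set $U\subseteq[0,1]^n$. This might be the convex hull of any family of permitted active sets.

**Proposition 10.** *Suppose that every project is deterministic on an interval and has a classical index. Then any path on which $u(t)$ maximises $\sum u_i\nu_i(x_i(t))$ over $U$ has the greatest possible average reward.*

*Proof.* Take any competing policy, with upper average reward $\bar R$. Choose times along which its average reward tends to $\bar R$ and its average effort tends to some $\bar u\in U$. For any numbers $\nu_1,\dots,\nu_n$, the definition of $\gamma_i$ gives

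$$\bar R\le\sum_i[\gamma_i(\nu_i)-\nu_i(1-\bar u_i)].$$

Take for the $\nu_i$ the indices at time $t$ on the given path. The right side does not decrease when $\bar u$ is replaced by $u(t)$. By (5), the total reward rate on that path is then at least $\bar R-\frac{d}{dt}\sum\Psi_i$. Integrate, and use the upper bounds on the $\Psi_i$. ∎

We have no counterpart of Proposition 5 for general $U$, since inequality (12) may then fail.

## Appendix: Proof of Proposition 4

Take $\int dx/s(x)^2$ as the state variable in the integrals of Section 3. The expressions for $\tau^\pm$, $E^\pm$, $\nu$ and $S$ become those of a project with $s=1$, and distances change by a factor of at most $L^2$. We may therefore suppose $s=1$. We write $A\asymp B$ for $cB\le A\le CB$.

Let $J(x)$ be $P_\theta^+(X>x)$ for $x\ge\theta$, and $P_\theta^-(X<x)$ for $x\le\theta$. Let $\mu^\pm=\int_0^\infty J(\theta\pm t)\,dt$ be the mean distance from $\theta$ on either side. The conditional density at $\theta$ is $\lambda^\pm=2/(\sigma^2\tau^\pm)$.

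The two conditional laws are truncations of fixed densities, which are log-concave because $b$ decreases. Their hazard rates therefore increase away from $\theta$. In particular $\lambda^+$ increases with $\theta$ and $\lambda^-$ decreases, and on either side

$$J(\theta\pm t)\le e^{-\lambda^\pm t},\qquad J(\theta\pm(t+t'))\le J(\theta\pm t)\,J(\theta\pm t').$$

Integrating these, and using $J\le1$ for the lower bound, we obtain

$$\lambda^\pm\mu^\pm\le1,\qquad \tfrac12(\mu^\pm)^2\le\int_0^\infty tJ(\theta\pm t)\,dt\le(\mu^\pm)^2. \tag{20}$$

Integration by parts in (9) shows that $\nu(\theta)$ is the mean of $\eta$ under the probability density proportional to $-b'J$. Let $\omega^\pm$ be the masses of this density on the two sides of $\theta$, and $\eta^\pm$ the conditional means of $\eta$ there. By (8) and (20),

$$\omega^\pm\asymp\frac{\mu^\pm}{\mu^++\mu^-},\qquad \pm(\eta^\pm-\eta(\theta))\asymp\mu^\pm.$$

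Since $\mu^\pm\le\frac12\sigma^2\tau$, these relations and (20) prove (ii).

The derivative of $\log J(x)$ with respect to $\theta$ is $\lambda^+$ for $x>\theta$ and $-\lambda^-$ for $x<\theta$. As $J$ is continuous at $\theta$, differentiation gives

$$\nu'(\theta)=(\lambda^++\lambda^-)\,\omega^+\omega^-(\eta^+-\eta^-)\asymp(\lambda^++\lambda^-)\min(\mu^+,\mu^-).$$

The last expression is at most 2, by (20).

For the lower bound, suppose first that $b(\theta)\le1$. The density above $\theta$ then decreases, so $J(\theta+t)\ge1-\lambda^+t$ and $\lambda^+\mu^+\ge\frac12$. Similarly $\lambda^-\mu^-\ge\frac12$ if $b(\theta)\ge0$. This settles the case $0\le b(\theta)\le1$.

If $b(\theta)<0$, then $1-b(\theta+t)\ge t/L$ and $b(\theta-t)\le Lt$. Comparison of likelihood ratios with half-normal laws gives $\mu^+\le C\sigma$ and $\mu^-\ge c\sigma$. So $\min(\mu^+,\mu^-)\ge c\mu^+$, which suffices. The case $b(\theta)>1$ is symmetric. Thus $\nu$ is an increasing bijection of the line with the stated slopes. The resting set at subsidy $\nu(\theta)$ is $(-\infty,\theta]$, and (i) follows.

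For (iii), take $x>\theta$, the other side being symmetric. The definition of $S$ gives

$$-S(x)=\tau^+(x)\,(E_x^+\phi-E_\theta^+\phi)=\tau^+(x)\int_\theta^x\lambda^+(y)\,(E_y^+\phi-\phi(y))\,dy.$$

By (ii), $|\phi'(w)|\le C(|w-\theta|+\sigma^2\tau)$. Applying (20) at threshold $y$, we bound the modulus of the integrand by

$$C(\mu^+(y)+|y-\theta|+\sigma^2\tau).$$

Finally $\tau^+(x)\le\tau$ and $\mu^+(y)\le\frac12\sigma^2\tau$, because $\tau^+$ decreases. This proves (iii).

Since $e_\theta'=(b-1_{\{x>\theta\}})\rho_\theta$, we have

$$\int_\theta^\infty(1-b)\rho_\theta=\int_{-\infty}^\theta b\rho_\theta=1.$$

As $b$ decreases, the first part of (iv) follows. The second follows from

$$e_\theta(\theta\pm t)\le\exp\big\{\sigma^{-2}\big[2(1+|b(\theta)|)t-t^2/L\big]\big\}.\qquad ∎$$
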